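# An Exact Reduction of Sequential Selection with Control Variates to Known Coefficients under Normal Residuals

Claude

*Autonomous unpublished manuscript*

## Abstract

Control variates can sharply reduce the cost of ranking-and-selection, but their coefficients must be learned from the replications that also drive the selection. Fully sequential procedures have either frozen the coefficients after a discarded pilot sample, or updated them and settled for an asymptotic guarantee. We show that neither is necessary for linear control variates with normal residuals. An online sequence of rotations, which uses neither the coefficients nor the variance, converts the replications into i.i.d. normal observations with exactly the law of the perfectly controlled output. Every procedure designed for normal data therefore keeps its finite-sample guarantee and obtains the full variance reduction. With $q$ symmetrically distributed controls, the expected number of extra replications per system is at most $q+1+\pi\sqrt{q/2}$, for every procedure, indifference zone and confidence level. For controls with a density, no conversion that is exact given the controls can save more than one replication in worst-case expectation. Without normality or linearity, the converted Kim–Nelson procedure remains asymptotically valid under finite second moments. For smooth, identifiable, nondegenerate nonlinear control variates with normal residuals and known model bounds, an approximate conversion gives a finite-sample guarantee for every sufficiently small indifference zone, again at bounded extra cost.

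**Keywords:** ranking and selection; adaptive control variates; finite-sample validity; recursive residuals; variance reduction; simulation

## 1 Introduction

Ranking-and-selection (R&S) procedures decide how many replications to take from each of several simulated systems before declaring one of them the best. In the indifference-zone (IZ) formulation of Bechhofer (1954), a procedure must attain a prescribed probability of correct selection (PCS) whenever the best mean leads the others by at least $\delta$. Most procedures are built for i.i.d. normal observations. This is true of the two-stage procedure of Rinott (1978), the fully sequential procedures of Paulson (1964) and Kim and Nelson (2001), and budget allocation rules such as that of Chen et al. (2000).

Since sample sizes grow with the output variance, control variates (CVs) are a natural addition. If the optimal control coefficient were known, one would subtract the control from each output and run any of these procedures unchanged. Estimating the coefficient makes the controlled outputs dependent and non-normal, and so CV procedures have been derived one at a time. Nelson and Staum (2006) treat two-stage procedures. Tsai and Nelson (2010) obtain a valid fully sequential procedure by estimating the coefficient from a preliminary sample, which is then discarded. Tsai, Luo, Jiang and Yeh (2022) update the coefficient throughout the experiment and also allow the nonlinear CVs of Kim and Henderson (2007). Their guarantee holds only as $\delta\to0$. They point out that finite-sample validity appears difficult, and they leave the version that refits on all data as a heuristic.

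The same difficulty arises in neighboring fields. Verma and Hanawal (2021) design a bandit algorithm for jointly normal rewards and controls. For best-arm identification in that model, Ma et al. (2026) match the known-coefficient sample complexity up to a constant factor, using fresh batches. Lindon et al. (2024) construct particular anytime-valid tests for the normal linear model. We know of no earlier result that transfers an arbitrary procedure, or that determines the additive cost of not knowing the coefficient.

In this paper, we convert the data and leave the procedure alone. Our results are as follows.

1. For linear CVs with normal residuals, the converted observations have exactly the known-coefficient law (Theorem 1). Their expected delay is bounded if the controls have four moments, and is at most $q+1+\pi\sqrt{q/2}$ for $q$ symmetric controls (Theorem 2).
2. For controls with a density, this delay is optimal to within one replication, in worst-case expectation, among all conversions that are exact given the controls (Theorem 5). With known variances, small $\delta$ and large $q$, an extra cost of nearly $(1-2\alpha)q$ applies to every procedure with PCS $1-\alpha$ and $O(\delta^{-2})$ cost (Theorem 6).
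3. With only second moments, the converted Kim–Nelson procedure is asymptotically valid (Theorem 3).
4. For smooth nonlinear CVs with normal residuals, under identifiability, nondegeneracy and known bounds, a bounded extra cost buys a finite-sample guarantee for small $\delta$ (Theorem 4 and Corollary 2). No starting value near the optimum is needed.

The construction starts from the recursive residuals of Brown, Durbin and Evans (1975). It is also known that successive least-squares estimates behave like a Brownian motion observed at unequal information times (Jennison and Turnbull, 1997). With known variance, Brownian bridges could fill in the missing times. Our conversion needs no variance, because it recycles contrasts of the data as noise. Using linear combinations to manufacture i.i.d. normal variables goes back to Scheffé's (1943) fixed-sample solution of the Behrens–Fisher problem. In the nonlinear case we borrow projection on fixed features from Hartley (1964), conditioning on earlier linear observations as in Bolthausen (2014), and the removal of Taylor terms familiar from higher-order orthogonality (Mackey et al., 2018).

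Section 2 sets out the models. Section 3 presents the procedures and their guarantees, Section 4 gives the lower bounds, and Section 5 concludes. All proofs are in the Appendix.

## 2 Preliminaries

There are $k\ge2$ independent systems with means $\theta_1,\dots,\theta_k$. A procedure is *valid* if it selects the best system with probability at least $1-\alpha>1/k$ whenever the best mean leads by at least $\delta$. We drop the system index when only one system is involved.

### 2.1 Linear Control Variates

Replication $j$ yields an output $Y_j$ and a control $C_j\in\mathbb R^q$, $q\ge1$, centered at its known mean.

**Assumption 1.** $Y_j=\theta+\beta^\top C_j+\epsilon_j$. The controls are i.i.d. with mean zero and a finite, nonsingular covariance matrix. The residuals $\epsilon_j$ are i.i.d. $N(0,\xi^2)$ and independent of the controls. The parameters $\theta$, $\beta$ and $\xi\ge0$ are unknown.

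This includes the usual model in which $(Y_j,C_j)$ is jointly normal. Let $\mathbf C(n)$ be the $n\times q$ matrix of the first $n$ controls, and let $H_n$ be the orthogonal projection onto its column space. Write $U_n=\sum_{j\le n}C_j$ and $G_n=\sum_{j\le n}C_jC_j^\top$, and define

$$
d_n=n-\operatorname{rank}G_n,\qquad D_n=\|H_n\mathbf 1\|^2=U_n^\top G_n^{+}U_n,\qquad I_n=n-D_n. \tag{1}
$$

Here $G_n^+$ is the pseudoinverse. Both $d_n$ and $I_n=\min_b\|\mathbf 1+\mathbf C(n)b\|^2$ are nondecreasing in $n$. Given the controls, the usual CV estimator $\hat\theta_{\rm CV}(n)$ has variance $\xi^2/I_n$.

### 2.2 Oracle Procedures

An oracle that knows $\beta$ observes the i.i.d. $N(\theta,\xi^2)$ variables $Y_j-\beta^\top C_j$. An *oracle procedure* is any possibly randomized sequential rule that requests such observations $Z_{i1},Z_{i2},\dots$ from the systems, stops, and makes a decision. We write $N_i$ for the number it requests from system $i$.

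Our running example is the procedure $\mathcal{KN}$ of Kim and Nelson (2001), with marginal variance estimates. Let $S_i^2$ be the sample variance of the first $n_0\ge2$ observations of system $i$, and put

$$
g^2=(n_0-1)\left[\left(\frac{2\alpha}{k-1}\right)^{-2/(n_0-1)}-1\right].
$$

At each stage $r\ge n_0$, system $i$ is eliminated if some surviving system $h$ satisfies

$$
\sum_{j\le r}(Z_{ij}-Z_{hj})<-\max\left\{0,\ \frac{g^2(S_i^2+S_h^2)}{2\delta}-\frac{\delta r}{2}\right\}. \tag{2}
$$

Suppose system 1 is best. The argument of Kim and Nelson bounds the probability that $h$ eliminates it by $\frac12\mathbb E\exp\{-g^2(S_1^2+S_h^2)/(2\xi_1^2+2\xi_h^2)\}$. By convexity this is at most $\alpha/(k-1)$, so $\mathcal{KN}$ is valid.

## 3 The Procedures

### 3.1 The Generic Conversion

If $C_n$ lies in the span of the earlier controls, put $v=G_{n-1}^+C_n$ and define

$$
x_n=\frac{1-v^\top U_{n-1}}{\sqrt{1+v^\top C_n}},\qquad
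V_n=\frac{Y_n-v^\top\sum_{j<n}C_jY_j}{\sqrt{1+v^\top C_n}}. \tag{3}
$$

These are the recursive residuals of the constant $1$ and of the output, regressed on the controls without an intercept. Under Assumption 1 and given the controls, the $V_n$ are independent $N(\theta x_n,\xi^2)$. The coefficient has disappeared, but the means are unequal.

To equalize them, the algorithm keeps a *carrier* $A$ with mean $a\theta$ and a queue of entries with mean zero. One rotation moves the whole mean of a new residual into the carrier. A second rotation takes out exactly one unit of it.

**Algorithm 1 (Conversion).** Start with an empty queue and repeat the following steps.

**Step 1. Residual:** Take the next replication, say the $n$th. If $C_n$ is not in the span of the earlier controls, repeat this step. Otherwise compute $(x_n,V_n)$.

**Step 2. Merge:** For the first residual, set $(a,A)=\pm(x_n,V_n)$, with the sign that makes $a\ge0$. For later residuals, let $a'=\sqrt{a^2+x_n^2}$. If $a'=0$, append $V_n$ to the queue. Otherwise append $(x_nA-aV_n)/a'$, and then set
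$$(a,A)\leftarrow\big(a',\ (aA+x_nV_n)/a'\big).$$

**Step 3. Release:** While $a\ge1$ and the queue is nonempty, remove its oldest entry $\eta$ and let $a'=\sqrt{a^2-1}$. Release
$$Z=(A+a'\eta)/a,\qquad\text{and then set}\qquad (a,A)\leftarrow\big(a',\ (a'A-\eta)/a\big).$$

Let $Z_m$ be the $m$th released value, and let $T_m$ be the number of replications taken when it is released, with $T_0=0$.

**Procedure 1 (The converted procedure).** Run any oracle procedure. When it requests the $m$th observation of system $i$, run that system's copy of Algorithm 1 until $Z_{im}$ is available, and supply this value.

The algorithm has no tuning parameter and is built on ordinary recursive least squares. Its algebra does not depend on any model.

**Lemma 1.** *For every control sequence,*
$$
T_m=\min\{n:\ I_n\ge m,\ d_n\ge m+1\}. \tag{4}
$$
*Moreover, $Z_m=\langle u_m,Y\rangle$, where the weight vectors $u_m$ depend only on the controls, are orthonormal, are orthogonal to every control column, and satisfy $\langle u_m,\mathbf 1\rangle=1$. After $m$ releases from $n$ replications, with $d_n\ge1$,*
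$$
a^2=I_n-m,\qquad aA+\sum_{j\le m}Z_j=\langle(\mathrm{Id}-H_n)\mathbf 1,Y\rangle. \tag{5}
$$

The last expression in (5) equals $I_n\hat\theta_{\rm CV}(n)$. Thus the released sums track the estimator that refits the coefficient on all the data.

### 3.2 The Procedure with Linear Control Variates

**Theorem 1 (Exactness).** *Under Assumption 1, every $T_m$ is almost surely finite. The values $Z_1,Z_2,\dots$ are i.i.d. $N(\theta,\xi^2)$ and independent of the entire control sequence, and hence of $(T_m)$.*

**Theorem 2 (Delay).** *Suppose Assumption 1 holds.*

*(i) If $C_1$ and $-C_1$ have the same law, then for every $m$,*
$$\mathbb E[T_m-m]\le q+1+\pi\sqrt{q/2}.$$

*(ii) If $\mathbb E\|C_1\|^4<\infty$, then $\Pr\{T_m-m>j\}\le c/j^2$ for all $m,j\ge1$, where $c$ depends only on $q$ and the fourth moment of the standardized control. As $m\to\infty$,*
$$\mathbb E[T_m-m]\to\mathbb E\max\{\lceil\chi_q^2\rceil,\ q+1\}\le q+1+\sqrt{q/2}.$$

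For a single control, the limit in (ii) is about $2.35$ replications.

**Corollary 1.** *Suppose every system satisfies Assumption 1. In Procedure 1, the decision and $(N_1,\dots,N_k)$ have exactly the joint law that they have on oracle data. In particular, a valid oracle procedure stays valid for every $\delta$. The expected number of replications of system $i$ is at most*
$$\mathbb E N_i+\sup_m\mathbb E[T_{im}-m].$$

The corollary applies equally to good-selection guarantees, subset selection, Bayesian allocation and bandit algorithms. It also covers procedures that update their variance estimates, such as those of Jourdan et al. (2023).

**Remark 1.** Under joint normality, the earlier methods have an unbounded extra cost. A preliminary sample of size $m_0$ inflates the variance by $(m_0-2)/(m_0-q-2)$. Matching the variance of a mean of $m$ oracle observations then takes at least $m+2\sqrt{qm}$ replications, for any $m_0$. In the adaptive procedure of Tsai et al. (2022), even with an update after every replication, the $j$th controlled observation after the first stage has variance $\xi^2\{1+q/(j-q-3)\}$. The accumulated excess is about $q\log(m/n_0)$ observations.

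**Remark 2.** Common random numbers are allowed if all systems share one control vector and the residual vectors are i.i.d. multivariate normal and independent of it. All systems then use the same weights, so the converted vectors have the oracle joint law.

Exactness uses normality. The next result shows that the conversion retains an asymptotic guarantee when the model is wrong.

**Theorem 3 (Robustness).** *Let $(Y_j,C_j)$ be i.i.d. with finite second moments, and let the controls have mean zero and nonsingular covariance. Let $\beta$ be the population least-squares coefficient, and suppose $\epsilon_j=Y_j-\theta-\beta^\top C_j$ has variance $\xi^2>0$. As $N\to\infty$, $T_N/N\to1$ almost surely, and*
$$
\max_{m\le N}\Big|\sum_{j\le m}(Z_j-\theta-\epsilon_j)\Big|=o_p(\sqrt N),\qquad \frac1N\sum_{j\le N}(Z_j-\theta)^2\xrightarrow{p}\xi^2 .
$$
*Consequently, if each system's law of $(\epsilon_j,C_j)$ is fixed, $n_0\to\infty$ and $\delta^2n_0\to0$, then the converted $\mathcal{KN}$ procedure has $\liminf_{\delta\to0}\mathrm{PCS}\ge1-\alpha$.*

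### 3.3 The Procedure with Nonlinear Control Variates

Now let $Y_j=\theta+f(C_j,\beta)+\epsilon_j$, where $f(C_j,b)$ has mean zero for every $b$. If the functions $f(\cdot,b)$ span a finite-dimensional space, Section 3.2 applies to a basis of that space. Otherwise no finite set of linear controls removes $f$ exactly, and we remove its Taylor polynomial around a pilot estimate.

**Assumption 2.** The controls are i.i.d. The residuals are i.i.d. $N(0,\xi^2)$ and independent of the controls, with $0<\xi_-\le\xi\le\xi_+$. The coefficient lies in a compact convex set $\mathbf B\subset\mathbb R^p$. For some integer $K\ge1$, there are known measurable functions $\psi(C)\in\mathbb R^{q'}$, $\phi(C,b)\in\mathbb R^q$ and $W(C)$, with all moments of $W(C)$ finite, such that for all $b,b'\in\mathbf B$:

(a) $f(C,\cdot)$ is $K+1$ times continuously differentiable near $\mathbf B$. Its directional derivatives of orders $1,\dots,K+1$ along unit vectors are bounded on $\mathbf B$ by $W(C)$, as are $\|\psi(C)\|$ and $\|\phi(C,b)\|$.

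(b) $\|\operatorname{Cov}[\psi(C),f(C,b)-f(C,b')]\|\ge\|b-b'\|$.

(c) $\phi(C,b)$ has mean zero and covariance at least $\mathrm{Id}$. The components of $\phi(\cdot,b)$ span $f(\cdot,b)$ and all its partial derivatives in $b$ up to order $K$.

Condition (b) is an identifiability condition. It can be met whenever $\|f(C,b)-f(C,b')\|_{L^2}\ge c_0\|b-b'\|$ for some $c_0>0$. Indeed, the difference quotients form a precompact set in $L^2$, and a rescaled finite $c_0/2$-net of them serves as $\psi$.

As an example, take a standard normal $C$, a compact rectangle $\mathbf B\subset(0,\infty)^2$, and $f(C,b)=b_1(e^{b_2C}-e^{b_2^2/2})$. The assumption holds for every $K$, with $\phi$ made of the centered and rescaled functions $C^le^{b_2C}$, $0\le l\le K$.

**Algorithm 2 (Nonlinear conversion).**

**Step 1. Pilot:** Take $\nu\ge2$ replications. Let $\Psi$ have rows $(\psi(C_j)-\bar\psi)^\top$, $j\le\nu$, where $\bar\psi$ is the pilot average. Choose $\hat\beta\in\mathbf B$ measurably to minimize
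$$\Big\|\sum_{j\le\nu}(\psi(C_j)-\bar\psi)\,(Y_j-f(C_j,b))\Big\|.$$

**Step 2. Conversion:** Run Algorithm 1 *from the first replication*, with the control vector
$$\big(\phi(C_j,\hat\beta),\ (\psi(C_j)-\bar\psi)\,1\{j\le\nu\}\big).$$

The pilot estimate sees the outputs only through $q'$ linear combinations, and Step 2 removes exactly those combinations. The pilot replications can therefore be reused, whatever the size of $\nu$.

**Theorem 4.** *Under Assumption 2, there is a constant $c$, depending only on $K,p,q,q',\mathbf B,\xi_\pm$ and finitely many moments of $W$, such that the following hold for $\nu\ge2$ and $M\ge\nu^2$.*

*(i) $\Pr\{T_m-m>j\}\le c/j^2$ for all $m\ge\nu^2$ and $j\ge1$.*

*(ii) The released values can be coupled with i.i.d. $N(\theta,\xi^2)$ variables $Z_j^\circ$, independent of $(T_m)$, so that $Z_j=Z_j^\circ$ for all $j\le M$ except with probability at most*
$$\gamma=c\sqrt M\,\nu^{-(K+1)/2}.$$

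*Hence, for any oracle procedure that always has $\nu^2\le N_i\le M$, conversion lowers the PCS by at most $k\gamma$. It raises the expected number of replications of each system by at most a constant plus $2kM\gamma$.*

**Corollary 2.** *Suppose every system satisfies Assumption 2 with $K=47$ and with known bounds on the quantities that determine $c$. For every $\delta$ below a threshold determined by these bounds, $k$ and $\alpha$, there is a converted procedure with PCS at least $1-\alpha$. Its expected number of replications exceeds that of oracle $\mathcal{KN}$, at the same level and with $n_0=\lceil\delta^{-1/2}\rceil$, by at most a constant independent of $\delta$ and of the means.*

We have not optimized $K$ or the constant. The corollary shows that the statistical cost is bounded, and it does not account for the global minimization in Step 1.

## 4 Lower Bounds

We first compare Algorithm 1 with all other exact conversions. Fix the control sequence and an integer $m\ge1$. An *exact conversion* is an almost surely finite, possibly randomized stopping time $T$, together with $m$ values computed from the first $T$ outputs. These values must be i.i.d. $N(\theta,\xi^2)$ for every $\theta$, $\beta$ and $\xi>0$. The rule may be nonlinear, may stop according to the outputs, and may know all future controls.

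**Theorem 5 (Optimality).** *Suppose Assumption 1 holds and the controls have a density. For almost every control sequence, every exact conversion satisfies the following, for all $\theta$ and $\xi>0$.*

*(i) $T\ge\tau_m:=\min\{n:I_n\ge m\}$ almost surely, for every $\beta$.*

*(ii) $\sup_\beta\mathbb E_{\theta,\beta,\xi}\,T\ge m+q$.*

*Since $T_m=\max\{\tau_m,m+q+1\}$, it follows that $\sup_\beta\mathbb E_{\theta,\beta,\xi}\,T\ge T_m-1$.*

A selection procedure need not convert its data at all. The next theorem shows that, when the variances are known, this freedom cannot remove much of the cost.

**Theorem 6.** *Suppose Assumption 1 holds with known $\xi_i>0$. For each $\delta$, take any procedure that uses the outputs and controls and is valid for all coefficients. Let $n_i$ be its number of replications of system $i$. Give the coefficients independent priors $N(b_i,w^2\mathrm{Id})$, with any fixed $b_i$ and $w>0$.*

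*Then there are valid oracle procedures, with sample sizes $N_i$, that have the following property. At the means $\delta(2,1,0,\dots,0)$, if $\mathbb E n_i\le\kappa\xi_i^2/\delta^2$ for all $\delta$, then*
$$
\liminf_{\delta\to0}\,(\mathbb E n_i-\mathbb E N_i)\ \ge\ (1-2\alpha)q_i-c\sqrt{q_i\log(2q_i)} .
$$
*Expectations include the prior, and $c$ depends only on $\kappa$.*

With many symmetric controls and small $\alpha$, Corollary 1 and Theorem 6 nearly agree: each unknown coefficient costs about one replication.

## 5 Conclusions

Under the linear model with normal residuals, selection with unknown control coefficients reduces exactly to selection with known coefficients. For controls with a density, the delay of this reduction is optimal to within one replication. Procedures for this model therefore need not be rederived to use control variates.

Exactness depends on normal residuals of constant variance, and the conversion leaves the treatment of the unknown variance to the oracle procedure. In the nonlinear model the conversion is approximate, and our constant is far from sharp. We do not know whether the nonlinear cost can be reduced to about one replication per parameter. We report no numerical experiments.

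## Appendix

Finite vectors are padded with zeros when needed, and the constant $c$ may change from line to line.

### A Proofs of Lemma 1, Theorems 1 and 2, and Corollary 1

*Proof of Lemma 1.* The weight vector of $V_n$ is
$$
w_n=(-v^\top C_1,\dots,-v^\top C_{n-1},1)\big/\sqrt{1+v^\top C_n}.
$$
Since $G_{n-1}v=C_n$, it has norm one and is orthogonal to the control columns. Also $\langle w_n,\mathbf 1\rangle=x_n$. Its first $n-1$ coordinates lie in the column space of $\mathbf C(n-1)$, so it is orthogonal to every earlier $w_l$. By replication $n$ there are $d_n$ such vectors. They therefore form an orthonormal basis of the range of $\mathrm{Id}-H_n$.

Steps 2 and 3 apply orthogonal maps of the plane, determined by the controls. Hence the weight vectors of the carrier, the queue entries and the released values again form an orthonormal basis of that range.

We claim that their inner products with $\mathbf 1$ are $a$, $0$ and $1$, respectively. This follows by induction. In Step 2, the new queue entry has inner product $(x_na-ax_n)/a'=0$, and the new carrier has $(a^2+x_n^2)/a'=a'$. In Step 3, the released value has $a/a=1$, and the new carrier has $a'a/a=a'$.

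Expanding $(\mathrm{Id}-H_n)\mathbf 1$ in this basis gives both identities in (5). The queue has $d_n-1-m$ entries. Thus release $m+1$ takes place as soon as $I_n\ge m+1$ and $d_n\ge m+2$, which is (4). ∎

*Proof of Theorem 1 and Corollary 1.* The strong law gives $D_n/n\to0$, so every $T_m$ is finite. By Lemma 1, $Z_m=\theta+\langle u_m,\epsilon\rangle$. Given all the controls, the $u_m$ are fixed orthonormal vectors, so the $Z_m$ are i.i.d. $N(\theta,\xi^2)$. This conditional law does not depend on the controls, which proves the theorem.

The oracle procedure sees only the released values and its own random numbers. Its decision and sample sizes therefore have the oracle law and are independent of all controls. System $i$ uses $T_{i,N_i}$ replications, and conditioning on $N_i$ gives the bound. ∎

**Lemma 2.** *Let $X_j\in\mathbb R^q$ be i.i.d. with $\mathbb E X_1X_1^\top\succeq\mathrm{Id}$ and $\mathbb E\|X_1\|^4\le\kappa$. Then, with $c=c(q,\kappa)$,*
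$$\Pr\Big\{\lambda_{\min}\Big(\sum_{j\le n}X_jX_j^\top\Big)<n/4\Big\}\le ce^{-n/c}.$$

*Proof.* Put $\tilde X_j=X_j1\{\|X_j\|^2\le2\kappa\}$. Since $\mathbb E[\|X_1\|^2;\|X_1\|^2>2\kappa]\le1/2$, we have $\mathbb E\tilde X_1\tilde X_1^\top\succeq\mathrm{Id}/2$. By Hoeffding's inequality, all entries of $n^{-1}\sum\tilde X_j\tilde X_j^\top$ are within $1/(4q)$ of their means, except with probability $ce^{-n/c}$. On that event its smallest eigenvalue is at least $1/4$. Removing the truncation can only increase this eigenvalue. ∎

*Proof of Theorem 2.* For $j\ge q+1$ we have $d_{m+j}\ge m+1$, so (4) gives
$$
\{T_m-m>j\}=\{D_{m+j}>j\}. \tag{6}
$$

(i) Multiply the controls by independent random signs $\sigma_j$. This preserves their law and turns $D_n$ into $\sigma^\top H_n\sigma$. Given $H_n$, the latter has mean $\operatorname{tr}H_n\le q$ and variance $2\sum_{j\ne l}(H_n)_{jl}^2\le2q$. Cantelli's inequality gives $\Pr\{D_n>q+l\}\le2q/(2q+l^2)$. By (6),
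$$
\mathbb E[T_m-m]\le q+1+\sum_{l\ge1}\frac{2q}{2q+l^2}\le q+1+\pi\sqrt{q/2}.
$$

(ii) A nonsingular linear change of the controls leaves $D_n$ unchanged, so take their covariance to be $\mathrm{Id}$. We have $D_n\le\|U_n\|^2/\lambda_{\min}(G_n)$ and $\mathbb E\|U_n\|^4\le cn^2$. With $n=m+j$, Lemma 2 and Markov's inequality give
$$
\Pr\{D_n>j\}\le ce^{-n/c}+\Pr\{\|U_n\|^2>nj/4\}\le c/j^2 .
$$
Increasing $c$ covers $j\le q$.

The central limit theorem gives $D_n\Rightarrow\chi_q^2$, and $d_n=n-q$ eventually. Thus $\Pr\{T_m-m>j\}$ tends to $1$ for $j\le q$ and to $\Pr\{\chi^2_q>j\}$ for $j\ge q+1$. The tail bound allows us to sum these limits. Finally, $\max\{\lceil\chi_q^2\rceil,q+1\}\le q+1+(\chi_q^2-q)^+$, and $\mathbb E(\chi_q^2-q)^+=\frac12\mathbb E|\chi_q^2-q|\le\sqrt{q/2}$. ∎

### B Proof of Theorem 3

By Lemma 1, running the algorithm on $\epsilon_j$ releases $Z_j-\theta$. We may therefore take $Y_j=\epsilon_j$ and $\theta=0$. Put $Q_n=\|(\mathrm{Id}-H_n)\epsilon\|^2$, the sum of the squared recursive residuals so far. Since $\mathbb E C_1\epsilon_1=0$, the strong law gives, almost surely,
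$$
D_n/n\to0,\qquad Q_n/n\to\xi^2,\qquad G_n^+\sum_{j\le n}C_j\epsilon_j\to0,\qquad \sup_n n\|G_n^+\|<\infty .
$$
In particular, $T_N/N\to1$. Also $D_n\Rightarrow\chi_q^2$, and (3) shows that $x_n\to1$ in probability and $V_n=O_p(1)$.

Let $R_n$ be the sum of squares of the carrier and the queue entries after replication $n$ has been processed. The main task is to show that the algorithm does not accumulate a substantial part of the data in these stored values.

**Step 1: $R_n/n\to0$ in probability.** Once $G_n$ is nonsingular and $n>q$, Lemma 1 shows that $a^2$ and the queue length at the end of a replication are
$$
a^2=\max\{\lceil D_n\rceil,q+1\}-D_n,\qquad \ell=\max\{\lceil D_n\rceil,q+1\}-q-1 .
$$
Suppose $D_n=D$ is not an integer, so that $a>0$, and suppose the next residual has $x=1$ and $V=0$. Then exactly one value is released, and $a$ and $\ell$ return to their previous values. Put $s=1/\sqrt{a^2+1}$ and $t=as$. The algorithm appends $sA$, removes the oldest entry $\eta$, and produces
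$$
Z=t(sA+\eta),\qquad A_{\rm new}=t^2A-s\eta .
$$
This defines a linear map $F_D$ of the stored vector $y$, with $\|y\|^2=\|F_Dy\|^2+|Z|^2$.

If $F_D$ had an eigenvalue of modulus one, the trajectory of a complex eigenvector would have $Z=0$ at every step. Then $\eta=-sA$ at every step, and hence $A_{\rm new}=A$. After $\ell$ steps, the removed entry is one that was appended as $sA$. Thus $sA=-sA$, so $A=0$ and every queue entry is zero. This contradiction shows that $F_D^L\to0$ as $L\to\infty$.

Now fix $L$. The stored vector at time $n$ is a linear contraction of the stored vector at time $n-L$ and the $L$ new residuals. Let $F^{(n)}$ be the block acting on the old stored vector. Since $R_{n-L}\le Q_n$,
$$
\sqrt{R_n}\le\|F^{(n)}\|\sqrt{Q_n}+O_p(1).
$$
The matrix $F^{(n)}$ is a function of $(D_{n-L},x_{n-L+1},\dots,x_n)$. This function is continuous at $(D,1,\dots,1)$ for noninteger $D$, because the pattern of releases is locally constant there. Hence $\|F^{(n)}\|\Rightarrow\|F_D^L\|$ with $D\sim\chi_q^2$. Letting $n\to\infty$ and then $L\to\infty$ proves Step 1.

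**Step 2: Uniformity.** Let $R_n^*$ be the largest stored sum of squares while replication $n$ is processed. For $n'<n$,
$$R_n^*\le R_{n'}+Q_n-Q_{n'}.$$
Apply Step 1 on a grid of spacing $\rho N$, use $Q_n/n\to\xi^2$, and let $\rho\downarrow0$. This gives $\max_{n\le2N}R_n^*=o_p(N)$. Since $\sum_{j\le N}Z_j^2$ differs from $Q_{T_N}$ by at most $R^*_{T_N}$, the variance claim follows.

**Step 3: Partial sums.** Just after release $m$, at $n=T_m$, identity (5) reads
$$
\sum_{j\le m}(Z_j-\epsilon_j)=\sum_{m<j\le n}\epsilon_j-U_n^\top G_n^+\sum_{j\le n}C_j\epsilon_j-aA .
$$
We bound each term uniformly over $m\le N$. The first is $o_p(\sqrt N)$, by Donsker's theorem and $\max_{m\le N}(T_m-m)=o(N)$. The second is $o_p(\sqrt N)$, because $\max_{n\le 2N}\|U_n\|=O_p(\sqrt N)$ and the remaining factor tends to zero almost surely.

For the third, (4) fails at time $n-1$, so $a^2\le n-m\le q+1+D_{n-1}$. Therefore
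$$a^2A^2\le(q+1+D_{n-1})R_n^*.$$
On $\rho N<n\le2N$, the maximum of $D_{n-1}$ is $O_p(1)$, and Step 2 applies. On $n\le\rho N$, we have $D_{n-1}R_n^*\le D_{n-1}Q_n\le\Lambda\|U_{n-1}\|^2$ for a single almost surely finite random variable $\Lambda$. Doob's inequality gives $\mathbb E\max_{n\le\rho N}\|U_n\|^2\le c\rho N$. Letting $\rho\downarrow0$ proves the claim about partial sums.

**Step 4: Selection.** Let system 1 be best. If $h$ eliminates it, the sum of differences for this pair first leaves the triangular region given by (2) through the lower boundary. Reducing $\theta_1-\theta_h$ to $\delta$ can only make this more likely.

Put $v^2=\xi_1^2+\xi_h^2$ and $\lambda=\log\{(k-1)/(2\alpha)\}$. By the preceding steps,
$$\delta\sum_{j\le t/\delta^2}(Z_{1j}-Z_{hj})\Rightarrow t+v\mathcal B(t),$$
where $\mathcal B$ is standard Brownian motion. The scaled boundaries converge to $\pm\max\{0,\lambda v^2-t/2\}$, and monitoring starts at $\delta^2n_0\to0$.

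The side of first exit is an almost surely continuous functional of the limit, as in Kim and Nelson (2006). Fabian (1974) shows that $\Delta t+\mathcal B(t)$ leaves the region $|y|<A_0-\Delta t/2$ from below with probability $\frac12e^{-A_0\Delta}$. Here $\Delta=1/v$ and $A_0=\lambda v$, giving $\alpha/(k-1)$. A union bound over $h$ finishes the proof. ∎

### C Proofs of Theorem 4 and Corollary 2

We use twice below, and again in Appendix D, that the total variation distance between $N(\mu,\xi^2\mathrm{Id})$ and $N(\mu',\xi^2\mathrm{Id})$ is at most $\|\mu-\mu'\|/(2\xi)$, in any dimension.

*Proof of Theorem 4.* **Step 1: The pilot.** We show that
$$
\mathbb E\|\hat\beta-\beta\|^{2K+2}\le c\nu^{-(K+1)}. \tag{7}
$$
Let $\mu(b)=\nu^{-1}\sum_{j\le\nu}(\psi(C_j)-\bar\psi)f(C_j,b)$ and $\Gamma(b)=\operatorname{Cov}[\psi(C),\nabla f(C,b)]$. Let $\mathcal E$ be the event that $\|\nabla\mu(b)-\Gamma(b)\|\le1/2$ for all $b\in\mathbf B$.

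The Lipschitz constants of $\nabla\mu$ and $\Gamma$ are at most $c\nu^{-1}\sum_{j\le\nu}W(C_j)^2$ and $c\,\mathbb E W^2$. Thus $\mathcal E$ holds if this sample average, and finitely many others indexed by a fixed net of $\mathbf B$, are within a fixed distance of their means. Rosenthal's and Markov's inequalities give $\Pr(\mathcal E^c)\le c\nu^{-(K+1)}$.

On $\mathcal E$, integration along segments and Assumption 2(b) give $\|\mu(b)-\mu(b')\|\ge\|b-b'\|/2$. Since $\Psi^\top\mathbf 1=0$, we have $\Psi^\top Y/\nu=\mu(\beta)+\Psi^\top\epsilon/\nu$. The minimizing property of $\hat\beta$ then yields
$$\|\hat\beta-\beta\|\le4\|\Psi^\top\epsilon\|/\nu\quad\text{on }\mathcal E.$$
The $(2K+2)$th moment of the right side is at most $c\nu^{-(K+1)}$. On $\mathcal E^c$, use the diameter of $\mathbf B$. This proves (7).

**Step 2: The delay.** Let $n=m+j$ with $m\ge\nu^2$ and $j\ge q+q'+1$. As in (6), $T_m>n$ if and only if $D_n>j$. Write $\phi_l=\phi(C_l,\hat\beta)$. The columns of $\Psi$ are orthogonal to $\mathbf 1$ and vanish after row $\nu$. Since $D_n$ is the supremum of $\langle\mathbf 1,y\rangle^2/\|y\|^2$ over the column space,
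$$
D_n\le\frac{\|\sum_{l\le n}\phi_l\|^2}{\lambda_{\min}\big(\sum_{\nu<l\le n}\phi_l\phi_l^\top\big)} .
$$
Given the pilot, the $\phi_l$ with $l>\nu$ are i.i.d. with mean zero, and $n-\nu\ge n/2$. Lemma 2 applies to the denominator. Bounding the first $\nu$ terms by their envelopes gives
$$\mathbb E\Big\|\sum_{l\le n}\phi_l\Big\|^4\le c(\nu^4+n^2)\le cn^2.$$
Part (i) follows as in Theorem 2(ii).

**Step 3: The coupling.** Let $\mathcal G$ be generated by all the controls and $\Psi^\top\epsilon$. The estimate $\hat\beta$, the weights $u_j$ and the times $T_m$ are $\mathcal G$-measurable. Given $\mathcal G$, the component of $\epsilon$ orthogonal to the columns of $\Psi$ retains its Gaussian law. The $u_j$ are orthonormal and orthogonal to those columns. Hence the $\langle u_j,\epsilon\rangle$ are conditionally i.i.d. $N(0,\xi^2)$.

By Assumption 2(c), the weights annihilate the Taylor polynomial of $f(C_l,\beta)$ of degree $K$ around $\hat\beta$. Thus
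$$
Z_j=\theta+\langle u_j,r\rangle+\langle u_j,\epsilon\rangle,\qquad |r_l|\le W(C_l)\|\hat\beta-\beta\|^{K+1}.
$$
By Bessel's inequality, the conditional law of $(Z_1,\dots,Z_M)$ is within total variation distance
$$
\frac{\|\hat\beta-\beta\|^{K+1}}{2\xi_-}\Big(\sum_{l\le T_M}W(C_l)^2\Big)^{1/2}
$$
of the oracle law. Since $T_M>\nu$, it is a stopping time for the replications. Wald's identity and part (i) bound the expectation of the sum by $cM$. The Cauchy–Schwarz inequality and (7) bound the expected distance by $\gamma$. A maximal coupling given $\mathcal G$ proves (ii).

Finally, all $k$ couplings succeed except with probability $k\gamma$. On success, system $i$ uses $T_{i,N_i^\circ}$ replications, where the oracle sample size $N_i^\circ$ is independent of the release times. On failure, it uses at most $2M+(T_{iM}-2M)^+$. Part (i) bounds both $\mathbb E[T_{i,N_i^\circ}-N_i^\circ]$ and $\mathbb E(T_{iM}-2M)^+$ by a constant. ∎

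*Proof of Corollary 2.* Take $\nu=\lfloor\delta^{-1/4}\rfloor$ and $M=\lceil\delta^{-3}\rceil$. Then $\nu^2\le n_0$ and $\gamma=O(\delta^{9/2})$.

Oracle $\mathcal{KN}$ stops once $r\ge n_0$ and $r\ge g^2\max_{i\ne h}(S_i^2+S_h^2)/\delta^2$. Using $\xi_+$, compute a chi-square tail bound $\gamma'$ on the probability that this exceeds $M$ when the error level is at least $\alpha/2$. This bound decays faster than any power of $\delta$.

Let $\delta$ be small enough that $\nu\ge2$ and $k\gamma+\gamma'\le\alpha/2$. Convert $\mathcal{KN}$ at error level $\alpha'=\alpha-k\gamma-\gamma'$, truncated at $M$ observations per system. By Theorem 4, the PCS is at least $1-\alpha$ and conversion adds $O(1)$ expected replications.

It remains to bound the effect of replacing $\alpha$ by $\alpha'$ on oracle data. This multiplies $g^2$ by $1+\rho$ with $\rho=O(\delta^{9/2})$, which is the same as multiplying every $S_i^2$ by $1+\rho$. The $S_i^2$ are independent of the partial sums at stages $r\ge n_0$. By Pinsker's inequality, this scaling changes their joint law by $O(\rho\sqrt{n_0})$ in total variation. The truncated expected sample sizes therefore change by $O(M\rho\sqrt{n_0})=o(1)$. Truncation itself cannot increase them. ∎

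### D Proofs of Theorems 5 and 6

*Proof of Theorem 5.* Fix a control sequence for which $G_q$ is nonsingular, $I_n\to\infty$ and $\sup_nn^{-1}\sum_{j\le n}\|C_j\|^2<\infty$. These conditions hold almost surely. They imply that $I_n=0$ for $n\le q$ and that $d_n=n-q$ for $n\ge q$, which gives the stated formula for $T_m$. Write $Z\in\mathbb R^m$ for the output of the competing conversion, and put $e=Y-\theta\mathbf 1-\mathbf C(n)\beta\in\mathbb R^n$.

(i) Suppose that $\Pr\{T=n\}>0$ at $(\theta,\beta,\xi)$ for some $n$ with $I_n<m$. For large $R$, the event
$$\mathcal E=\{T=n,\ \|e\|\le R,\ \|Z-\theta\mathbf 1\|\le R\}$$
has probability $p_0>0$. Choose $b$ with $\|\mathbf 1+\mathbf C(n)b\|^2=I_n$, and let $\Pr_t$ denote probability at $(\theta+t,\beta+tb,\xi)$. The likelihood ratio of the first $n$ outputs gives
$$
\Pr\nolimits_t(\mathcal E)\ge p_0\exp\Big\{-\frac{t^2I_n+2tR\sqrt{I_n}}{2\xi^2}\Big\}.
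$$
Exactness at the new parameter gives, for $t\sqrt m>R$,
$$
\Pr\nolimits_t(\mathcal E)\le\exp\Big\{-\frac{(t\sqrt m-R)^2}{2\xi^2}\Big\}.
$$
Since $I_n<m$, these bounds contradict each other as $t\to\infty$.

(ii) We may assume that the supremum is finite. Fix $\beta$, and let $P$ be the law at $(\theta,\beta,\xi)$. For $0<s\le1$, let $P'$ be the law when the residual standard deviation is $s$ and the coefficient is drawn from $N(\beta,\mathrm{Id})$. Under $P'$, the vector $e$ is $N(0,\Sigma_n)$ with
$$\Sigma_n=s^2\mathrm{Id}+\mathbf C(n)\mathbf C(n)^\top,$$
and exactness gives $Z\sim N(\theta\mathbf 1,s^2\mathrm{Id})$.

Let $L_n=dP'/dP$ on the first $n$ outputs. Let $h$ be the density of $N(\theta\mathbf 1,\xi^2\mathrm{Id})$ relative to $N(\theta\mathbf 1,s^2\mathrm{Id})$ on $\mathbb R^m$. Then $\mathbb E_P[L_Th(Z)]=1$. Using $\log y\le y-1$ and dropping a negative term from $-\log L_T$, we obtain
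$$
m\Big(\frac{\xi^2}{2s^2}-\frac12+\log\frac s\xi\Big)=\mathbb E_P\log h(Z)\le\frac12\mathbb E_P\big[e^\top\Sigma_T^{-1}e+\log\det(\Sigma_T/\xi^2)\big].
$$
By Hadamard's inequality, the log-determinant is at most $cT$, uniformly in $s\le1$.

Multiply by $2s^2$ and let $s\downarrow0$. The quantity $s^2e^\top\Sigma_T^{-1}e$ decreases to $\|(\mathrm{Id}-H_T)e\|^2$. It is dominated by $\|e\|^2$, whose mean is $\xi^2\mathbb E_PT$ by Wald's identity. Therefore
$$
\xi^2\,\mathbb E_PT\ge m\xi^2+\mathbb E_P\|H_Te\|^2. \tag{8}
$$

Now average (8) over $\beta\sim N(0,w^2\mathrm{Id})$. The stopping rule does not affect the posterior, so the posterior covariance of $\beta$ at time $T$ is $(G_T/\xi^2+\mathrm{Id}/w^2)^{-1}$. Since $H_Te=H_T(Y-\theta\mathbf 1)-\mathbf C(T)\beta$, the posterior mean of $\|H_Te\|^2$ is at least
$$
\operatorname{tr}\big[G_T(G_T/\xi^2+\mathrm{Id}/w^2)^{-1}\big]\ge\frac{q\xi^2\lambda}{\lambda+\xi^2/w^2},\qquad \lambda=\lambda_{\min}(G_q)>0 .
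$$
Here we used $T>q$, from part (i). Letting $w\to\infty$ gives $\sup_\beta\mathbb E T\ge m+q$. ∎

*Proof of Theorem 6.* **Step 1: The oracle procedure.** Consider one system, with prior $N(b,w^2\mathrm{Id})$. Given the controls and after averaging over the prior,
$$Y-\mathbf C(n)b\sim N(\theta\mathbf 1,\xi^2\Omega_n),\qquad \Omega_n=\mathrm{Id}+(w^2/\xi^2)\mathbf C(n)\mathbf C(n)^\top.$$
The nested Cholesky factors of $\Omega_n$ transform these outputs, sequentially and invertibly, into independent variables $\tilde V_j\sim N(\theta\tilde x_j,\xi^2)$. By the Woodbury identity,
$$
J_n:=\sum_{j\le n}\tilde x_j^2=\mathbf 1^\top\Omega_n^{-1}\mathbf 1=n-\tilde D_n,\qquad \tilde D_n=U_n^\top\big(G_n+(\xi^2/w^2)\mathrm{Id}\big)^{-1}U_n .
$$

The oracle procedure generates the controls itself. Since $\xi$ is known, it can interpolate its partial sums with Brownian bridges to obtain $X(t)=\theta t+\xi\mathcal B(t)$. It sets $\tilde V_j=\{X(J_j)-X(J_{j-1})\}/\tilde x_j$, or draws an independent $N(0,\xi^2)$ variable if $\tilde x_j=0$. It then reconstructs the outputs and feeds them to the given procedure.

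Its PCS is the prior average of the given procedure's PCS, so it is valid. It uses $N_i=\lceil J_{n_i}\rceil$ observations. Hence
$$
\mathbb E n_i-\mathbb E N_i\ge\mathbb E\tilde D_{n_i}-1. \tag{9}
$$

**Step 2: The scale of $n_i$.** Put $q=q_i$, $N=\xi_i^2/\delta^2$ and $\rho=1/(2q)$. Change $\theta_i$ to $0$ if $i=1$, and to $3\delta$ otherwise. In the new configuration, a system other than 1 leads by at least $\delta$.

The laws of the first $\lfloor\rho N\rfloor$ outputs of system $i$ under the two configurations differ by at most $2\sqrt\rho$ in total variation. The event that $n_i\le\rho N$ and system 1 is selected depends on no later output of system $i$. Its probability is at most $\alpha$ in the new configuration, and so at most $\alpha+2\sqrt\rho$ in the original one. Adding the probability of an incorrect selection and applying Markov's inequality gives
$$
\Pr\{\rho N<n_i\le N/\rho\}\ge1-2\alpha-2\sqrt\rho-\kappa\rho. \tag{10}
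$$

**Step 3: The lost information.** Since $\tilde D_n\ge0$,
$$
\mathbb E\tilde D_{n_i}\ge q\Pr\{\rho N<n_i\le N/\rho\}-\mathbb E\max_{\rho N<n\le N/\rho}(q-\tilde D_n)^+ . \tag{11}
$$
By Donsker's theorem, $\tilde D_{\lfloor Nt\rfloor}\Rightarrow\|\mathcal B_q(t)\|^2/t$ on $[\rho,1/\rho]$, where $\mathcal B_q$ is $q$-dimensional Brownian motion. The maximum in (11) is bounded by $q$, so its expectation converges.

The martingale $\|\mathcal B_q(t)\|^2-qt$ has variance $2qt^2$. Doob's inequality therefore gives, for every $t_0>0$,
$$
\mathbb E\sup_{t_0\le t\le2t_0}\big(\|\mathcal B_q(t)\|^2/t-q\big)^2\le32q .
$$
The interval $[\rho,1/\rho]$ is covered by $\lceil2\log_2(2q)\rceil$ such intervals. Thus the limit of the last term in (11) is at most $\sqrt{32q\lceil2\log_2(2q)\rceil}$. Combining (9), (10) and (11) proves the theorem. ∎
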